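# How long must a synapse listen to noise before it is pruned?

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise-driven correlations can tell a synapse whether it is redundant, but correlations take time to form and to measure. How long must the synapse wait? We answer this question for stable, symmetric, diagonally-dominant linear networks of $N$ neurons whose synaptic weights have magnitude at least $w$. The network is driven from rest, in one or more bouts of total duration $T$, with its weights held fixed. Each synapse sees the activity of its own two neurons, and pruning must preserve the network spectrally, to fixed accuracy. For Gaussian white noise we prove that every such rule keeps $\Omega(\min\{N^2,\,N+N^{3/2}/(wT)\})$ synapses in the worst case. We construct a local rule that matches this bound within a factor $O(\log N)$. We then show that the limit depends on the distribution of the noise. At $T=1/w$, the noise-prune rule of Moore and Chaudhuri needs order $N^2$ synapses in the worst case, the best Gaussian rule needs about $N^{3/2}$, and a rule driven by Cauchy noise needs only $O(N\log^2N)$.

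## 1 Introduction

A synapse that is about to be eliminated has little information about the circuit it serves. It may be one of many routes between two neurons, or it may be the only link between two large populations. Moore and Chaudhuri [1] showed that noise can distinguish these cases. Their rule, noise-prune, keeps a synapse with a probability set by its weight and by the covariance of its two neurons. In symmetric diagonally-dominant networks it preserves the whole spectrum with $O(N\log N)$ synapses.

That guarantee uses the exact covariance at equilibrium. A pruning epoch is finite, and the synapses that matter most can be the slowest to reveal themselves. A link between two large populations stands out only after the mean activities of the populations have drifted apart, and the mean of many independent inputs drifts slowly.

Here we determine the resulting trade-off between time and sparsity, up to a logarithmic factor, for the same class of linear networks started from rest. The main result is a worst-case lower bound for Gaussian noise. It holds even if a synapse records both of its neurons continuously and without error, and performs any computation on the record. We match the bound by adding two local tests to noise-prune, which allow a synapse to certify that it has heard enough. Finally, we show that with heavy-tailed noise a listening time independent of $N$ is enough to reach nearly linear size. Neither rule needs the network to approach equilibrium.

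## 2 Problem setup

We consider the dynamics

$$dx=-Bx\,d\tau+d\xi(\tau),\qquad B=D-W, \tag{1}$$

where $D$ is a diagonal leak and $W$ contains the synaptic weights. A *network* is a symmetric, diagonally-dominant, positive definite matrix $B$. As in the proofs of [1], a reciprocal pair of connections is treated as one synapse $e=\{i,j\}$. Let $w_e=|W_{ij}|$, $s_e=\operatorname{sgn}W_{ij}$ and $b_e=\delta_i-s_e\delta_j$, where $\delta_i$ is a coordinate vector. Then

$$B=\Lambda+\sum_e w_eb_eb_e^T$$

with $\Lambda$ diagonal and nonnegative. The *effective resistance* of $e$ is $R_e=b_e^TB^{-1}b_e$. Taking a trace gives $\sum_ew_eR_e\le N$.

The noise processes $\xi_1,\dots,\xi_N$ are independent. *Gaussian noise* means standard Brownian motions. *Cauchy noise* means standard Cauchy processes, for which $\mathbb E\,e^{\mathrm iu\xi_a(\tau)}=e^{-\tau|u|}$. A known amplitude can be scaled out in either case.

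The *listening time* $T$ is divided in advance into one or more bouts. Each bout starts from $x=0$ and uses fresh noise. The weights do not change until listening ends.

A *local rule* then keeps each synapse $e=\{i,j\}$ with a probability $p_e$. This probability is a measurable function of $W_{ij},B_{ii},B_{jj}$ and the complete traces of $x_i$ and $x_j$. The function may depend on $N$, $T$ and the accuracy $\epsilon$. It is the same at every synapse and is symmetric in the two neurons. The rule *succeeds* if the pruned matrix satisfies

$$(1-\epsilon)B\preceq B^{sparse}\preceq(1+\epsilon)B. \tag{2}$$

Our rules use independent coins and give a surviving synapse the magnitude $w_e/p_e$. They leave $\Lambda$ unchanged, which is the "matched diagonal" setting of [1]. Our lower bounds also allow correlated coins, and any choice of surviving weights and diagonal.

Throughout, $N\ge32$ and $0<\epsilon\le1/2$. The letters $c$ and $C$ denote positive absolute constants.

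## 3 A limit on local pruning, and two finite-time rules

Noise-prune sets $p_e$ proportional to $w_e\operatorname{Var}(b_e^Tx)$, capped at 1. Under Gaussian noise this variance tends to $R_e/2$. If it is read too early, the rule is inefficient even when there is no measurement error.

**Proposition 1.** *For every $w>0$ there is an excitatory network with all weights $w$ that has the following property. If noise-prune uses the exact covariance at a time $t\le T$, with any proportionality constant, and succeeds with probability at least $2/3$, then it keeps at least $cN^2/(1+wT)$ synapses in expectation.*

The next theorem limits how much any other rule can gain.

**Theorem 2.** *Suppose a local rule listens to Gaussian noise for time $T$ and succeeds with probability at least $2/3$ on every excitatory $N$-neuron network with all weights $w$. Then on some such network it keeps, in expectation, at least*

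$$c\,\min\Big\{N^2,\;N+\frac{N^{3/2}}{wT}\Big\}$$

*synapses.*

We now describe a rule that nearly attains this bound. Let $m$ be the smallest odd integer that is at least $50\log N$. Use $m$ bouts of length $t=T/m$, and set $K=9\log N/\epsilon^2$. Writing $\langle\cdot\rangle$ for the average over bouts, each synapse measures

$$\hat r_e=\big\langle(b_e^Tx(t))^2\big\rangle,\qquad \hat g_e=\big\langle x_i(t)^2+x_j(t)^2\big\rangle,\qquad \hat q_e=\frac1t\Big\langle\Big(\int_0^tb_e^Tx\,d\tau\Big)^2\Big\rangle .$$

It then sets

$$p_e=\begin{cases}\min\{1,\,8Kw_e\hat r_e\}&\text{if }\ \hat g_e\ge144\,\hat r_e\ \text{ or }\ \hat q_e\le t^2/(24N),\\ 1&\text{otherwise.}\end{cases} \tag{3}$$

We call a synapse *settled* if the first case applies.

**Theorem 3.** *With Gaussian noise, rule (3) succeeds on every network and for every $T>0$ with probability at least $1-4N^{-2}$. If all $w_e\ge w$, the expected number of surviving synapses is at most*

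$$C\log N\,\Big(\frac N{\epsilon^2}+\frac{N^{3/2}}{wT}\Big).$$

The two tests have a simple reading for an excitatory synapse. The first passes when the two neurons already move together. The second passes when their difference drifts less than the mean of $N$ independent inputs would, so that they cannot belong to separate populations. A synapse that passes neither test is left alone.

The threshold in the second test is small because Gaussian inputs cancel when averaged. Cauchy inputs do not: the mean of $N$ of them has the same distribution as a single one. This suggests a second rule, with the same $m$, $t$ and $K$. For $0<\tau\le t$, let $\hat\ell_e(\tau)$ be the median over bouts of $|b_e^Tx(\tau)|/\tau$, and set

$$p_e=\begin{cases}\min\big\{1,\,32Kw_e\int_0^t\hat\ell_e(\tau)^2d\tau\big\}&\text{if }\ \hat\ell_e(t)\le1/4,\\ 1&\text{otherwise.}\end{cases} \tag{4}$$

Again, a synapse is settled if the first case applies.

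**Theorem 4.** *With Cauchy noise, rule (4) succeeds on every network and for every $T>0$ with probability at least $1-4N^{-2}$. If all $w_e\ge w$, the expected number of surviving synapses is at most*

$$CN\log^2N\,\Big(\frac1{\epsilon^2}+\frac1{wT}\Big).$$

Thus, for fixed $\epsilon$, pruning to $O(N\log^2N)$ synapses takes worst-case time $\sqrt N/w$ with Gaussian noise, up to logarithmic factors. With Cauchy noise, time $1/w$ suffices.

## 4 Proofs

We first prove the lower bounds by hiding essential synapses among redundant ones. We then analyze each rule by showing that its tests certify an upper bound on $R_e$, and that few synapses fail them.

Two facts are used repeatedly. The first is that under Gaussian noise

$$\operatorname{Cov}x(t)=(I-e^{-2tB})(2B)^{-1}.$$

For $y\ge0$ we have $2y/(1+2y)\le1-e^{-2y}\le2y/(1+y)$. Therefore

$$\tfrac12G\preceq\operatorname{Cov}x(t)\preceq G,\qquad\text{where } G=(B+I/t)^{-1}. \tag{5}$$

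The second is the sampling theorem of Spielman and Srivastava [2], in the form given in [1, Sections 4.1 and S1.4]. It follows from the matrix Chernoff bound [3].

**Sampling bound.** *If the coins are independent and $p_e\ge\min\{1,Kw_eR_e\}$ for all $e$, then (2) fails with probability at most $2Ne^{-\epsilon^2K/3}=2N^{-2}$.*

### 4.1 Bridges and noise-prune

In this subsection and the next we rescale time and activity so that $w=1$. All synapses are excitatory and $\Lambda=\mu I$, with $\mu=1/N$. Unused neurons are left isolated.

Suppose a connected component is split into nonempty sets $U_1$ and $U_2$. Put $y_\pm=\mathbf 1_{U_1}\pm\mathbf 1_{U_2}$. Then $y_+^TBy_+\le1$ and $y_-^TBy_-\ge4$. If every synapse between $U_1$ and $U_2$ is removed, the quadratic form of $B^{sparse}$ takes the same value at $y_+$ and $y_-$, which contradicts (2). Hence *successful pruning never disconnects a component*.

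**Proof of Proposition 1.** Join two cliques of size $n=\lfloor N/2\rfloor$ by a single bridge, and put $z=\mu+1/t$. For a synapse $e$ that shares no neuron with the bridge, $b_e$ is an eigenvector of $B$, and $b_e^TGb_e=1/(n+z)$. Removing the bridge $f$ can only increase $G$ in the positive semidefinite order, so

$$b_f^TGb_f\le\frac2{nz}+\frac2{n+z}\le\frac{2(t+2)}{n+z}.$$

By (5), the variance at $f$ is at most $4(t+2)$ times the variance at $e$. Success requires $p_f\ge2/3$. Hence $p_e\ge1/(6(T+2))$ for all $(n-1)(n-2)$ such synapses $e$. ∎

### 4.2 A lower bound for every local rule

**The networks.** Let $n=\lfloor N/4\rfloor$ and fix an integer $d$ with $2\le d\le n/4$. Let $\rho\ge1$ be the largest integer with $4d^{2\rho-1}\le n$. Then $d^{3\rho}\ge d^{2\rho+1}>n/4$, so

$$d^{-\rho}\le(4/n)^{1/3}. \tag{6}$$

Let $H$ be an edge-maximal graph on $n$ vertices with degrees at most $d$ and no cycle of length at most $2\rho$. Any two vertices of degree less than $d$ lie within distance $2\rho-1$, since otherwise they could be joined. There are therefore at most $2d^{2\rho-1}\le n/2$ such vertices, and $H$ has at least $nd/4$ edges.

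A *module* consists of a copy of $H$, called its core, and $3d$ hub neurons. Every hub is joined to every core neuron of its module.

- The network $B_0$ consists of two separate modules. We write $v'$ for the twin of a neuron $v$ in the other module.
- For a core synapse $e=\{i,j\}$, the network $B_e$ is obtained from $B_0$ by replacing $\{i,j\}$ and $\{i',j'\}$ with the two bridges $\{i,j'\}$ and $\{i',j\}$.

The two networks have the same diagonal.

**Lemma 5.** *There is an absolute constant $\eta>0$ with the following property. If $dT\le\eta\sqrt n$, then the traces of $(x_i,x_j)$ in $B_0$ and of $(x_i,x_{j'})$ in $B_e$ have laws within total variation distance $1/12$.*

**Proof.** Take $\eta\le1$. We compare the covariance operators of the two observations in the Hilbert–Schmidt norm $\|\cdot\|_{HS}$.

*Step 1: a representation of the traces.* In either network, let $L$ be the Laplacian of the graph induced on the $2n$ core neurons. Set

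$$\gamma=4d+\mu,\qquad J=(dI-L)/\gamma .$$

The matrix $J$ is symmetric and entrywise nonnegative, with row sums at most $1/4$. Let $S_a$ be the summed activity of the hubs of module $a\in\{1,2\}$, and put $h_v=S_a$ for each core neuron $v$ of that module. The core obeys

$$dx+\gamma x\,d\tau=\gamma Jx\,d\tau+d\xi+h\,d\tau .$$

Lay the bouts end to end on $[0,T]$. Let $V$ be the operator on $L^2[0,T]$ that convolves causally with $\gamma e^{-\gamma\tau}$ inside each bout. Then $\|V\|\le1$ and $\|V\|_{HS}^2\le\gamma T/2$.

Define $Y_v=\dot x_v+\gamma x_v$. Precisely, $Y_v$ is the centered Gaussian family $f\mapsto\int f\,(dx_v+\gamma x_v\,d\tau)$, indexed by $f\in L^2[0,T]$, with the integrals taken inside the bouts. Since $\gamma x_v=VY_v$, the trace of $x_v$ is a function of $Y_v$. The core equation becomes $Y=(J\otimes V)Y+\dot\xi+h$, so

$$Y=M(\dot\xi+h),\qquad M=(I-J\otimes V)^{-1}=\sum_{k\ge0}J^k\otimes V^k .$$

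Let $P$ select the two observed neurons, and put $F=PM$. Since $\|M\|\le4/3$ and $\|M^{-1}\|\le5/4$,

$$\|F\|\le\tfrac43,\qquad FF^*\succeq\tfrac{16}{25}I. \tag{7}$$

*Step 2: the hubs contribute little.* Within a module,

$$(n+3d)S_a=3d\sum_{v\in\text{module}}x_v+\sum_{u\text{ hub},\ v\text{ core}}(x_u-x_v).$$

By (5), the covariance of $x$ at any time is bounded both by $TI$ and by $B^{-1}$. The first bound shows that the first term has variance at most $9d^2(n+3d)T$.

Write the second term as $\beta^Tx$. It is a sum over $3dn$ synapses, so Cauchy–Schwarz gives $(\beta^Ty)^2\le3dn\,y^TBy$ for all $y$. Its variance is therefore at most $\beta^TB^{-1}\beta\le3dn$. Together these bounds give

$$\mathbb E\|S_a\|_{L^2}^2\le\frac{18d^2T^2+6dT}{n}\le24\eta .$$

Each of the two coordinates of $Fh$ has $L^2$ norm at most $\sum_k4^{-k}(\|S_1\|+\|S_2\|)$. Hence $\mathbb E\|Fh\|^2\le C\eta$.

The process $Fh$ is linear in the noise at all the neurons. It therefore equals $\Delta\dot\xi$ for an operator $\Delta$ with $\|\Delta\|_{HS}^2=\mathbb E\|Fh\|^2$. Extend $F$ by zero on the noise outside the cores. The covariance operator of $PY$ is then $\Gamma=(F+\Delta)(F+\Delta)^*$, and

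$$\|\Gamma-FF^*\|_{HS}\le2\|F\|\,\|\Delta\|_{HS}+\|\Delta\|_{HS}^2\le C\sqrt\eta . \tag{8}$$

*Step 3: the cores look alike.* We now use subscripts $0$ and $e$ for the two networks. In each of them

$$FF^*=\sum_{k,l\ge0}(PJ^{k+l}P^T)\otimes V^k(V^*)^l. \tag{9}$$

The core graph of $B_e$ is a double cover of $H$. A cycle in it, or a path between twins, projects to a non-backtracking walk in $H$ that returns to its starting point. Such a walk contains a cycle. Thus the cover has no cycle of length at most $2\rho$, and twins are more than $2\rho$ apart.

Fix a core neuron $y$ and put $\psi(u)=d^{-\min\{\operatorname{dist}(u,y),\rho\}}$, with distances measured in the cover. At most one neighbor of $u$ has a larger value of $\psi$ than $u$, because two such neighbors would produce a cycle of length at most $2\rho$. The larger value, if it occurs, is $d\,\psi(u)$. Hence

$$J_e\psi\le(2d/\gamma)\psi\le\psi/2 .$$

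Since $\delta_y\le\psi$ and $J_e$ is nonnegative,

$$(J_e^k)_{uy}\le2^{-k}d^{-\rho}\qquad\text{whenever }\operatorname{dist}(u,y)\ge\rho. \tag{10}$$

Let $u,v\in\{i,j'\}$, and let $\bar u,\bar v\in\{i,j\}$ be their projections. Walks in $H$ lift uniquely to the cover, so

$$(J_0^k)_{\bar u\bar v}=(J_e^k)_{uv}+(J_e^k)_{uv'} .$$

Here $\operatorname{dist}(u,v')\ge2\rho$, so (10) bounds the last term. In (9), the terms with $k=l=0$ agree in the two networks. Every other term has $\|V^k(V^*)^l\|_{HS}\le\|V\|_{HS}$. Grouping terms by $k+l$ and using (6),

$$\|F_0F_0^*-F_eF_e^*\|_{HS}\le2d^{-\rho}\sqrt{\gamma T/2}\,\sum_{k\ge1}(k+1)2^{-k}\le C\,n^{-1/3}\sqrt{dT}\le C\sqrt\eta. \tag{11}$$

*Step 4: total variation.* By (7), (8) and (11), for small $\eta$ we have $\Gamma_0\succeq I/2$ and $\|\Gamma_e-\Gamma_0\|_{HS}\le C\sqrt\eta$. Both inequalities persist when the operators are compressed to finitely many elements of an orthonormal basis.

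For such a compression, let $\nu_k$ be the eigenvalues of $\Gamma_0^{-1/2}(\Gamma_e-\Gamma_0)\Gamma_0^{-1/2}$. Then $\sum_k\nu_k^2\le C\eta$, and in particular $|\nu_k|\le1/2$ for small $\eta$. The relative entropy of the two Gaussian laws is

$$\tfrac12\sum_k\big(\nu_k-\log(1+\nu_k)\big)\le\tfrac12\sum_k\nu_k^2\le C\eta .$$

Pinsker's inequality bounds their total variation distance by $C\sqrt\eta$, in every dimension. Events that depend on finitely many basis coordinates form an algebra generating all events, so the same bound holds for $PY$ and hence for the traces. Choose $\eta$ so that the bound is at most $1/12$. ∎

**Proof of Theorem 2.** On a path of $N$ neurons, successful pruning keeps every synapse. This gives the lower bound $2(N-1)/3$.

Now put $d=\lfloor\min\{n/4,\ \eta\sqrt n/T\}\rfloor$. If $d<2$, then $N^{3/2}/T\le CN$ and the path proves the theorem. Otherwise, consider any core synapse $e$.

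On $B_e$, the rule must keep at least one bridge with probability at least $2/3$. Exchanging the modules exchanges the bridges, so each bridge is kept with probability at least $1/3$. The bridge $\{i,j'\}$ has the same weight and diagonal entries as the synapse $e$ has in $B_0$. By Lemma 5, the rule therefore keeps $e$ in $B_0$ with probability at least $1/3-1/12=1/4$.

This holds for every core synapse, and $B_0$ has at least $nd/2$ of them. The expected number kept is at least $nd/8\ge c\min\{N^2,N^{3/2}/T\}$. Taking the larger of the two lower bounds completes the proof. ∎

### 4.3 Certifying resistance with Gaussian noise

We return to general networks, with synapses of either sign. With $G$ as in (5), define

$$r_e=b_e^TGb_e,\qquad g_e=G_{ii}+G_{jj},\qquad q_e=\|Gb_e\|_2^2 .$$

Since $G\preceq B^{-1}$, we have $\sum_ew_er_e\le N$.

We use the maximum principle: if $Q$ is a network and $Qv$ vanishes outside a nonempty set $U$, then $|v|$ attains its maximum in $U$. Under strict diagonal dominance, a positive maximum at $a\notin U$ would contradict $(Qv)_a=0$. The general case follows by adding a vanishing multiple of $I$ to $Q$, with the right-hand side held fixed.

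In particular, $|Q^{-1}_{ai}|\le Q^{-1}_{ii}$ for all $a$ and $i$. For $v=Q^{-1}b_e$, the numbers $v_i$ and $-s_ev_j$ are therefore nonnegative, and their sum is $b_e^TQ^{-1}b_e$. A second use of the principle, with $Q=B$ and $Q=B+I/t$, gives

$$\|B^{-1}b_e\|_\infty\le R_e,\qquad\|Gb_e\|_\infty\le r_e. \tag{12}$$

**Lemma 6.** *If $q_e\le t^2/(4N)$ or $g_e\ge18r_e$, then $R_e\le2r_e$.*

**Proof.** Put $\kappa=\|Gb_e\|_1/t$. The identity $B^{-1}-G=GB^{-1}/t$ and (12) give

$$R_e-r_e\le\kappa R_e. \tag{13}$$

It suffices to show that $\kappa\le1/2$. In the first case this follows from $\kappa\le\sqrt{Nq_e}/t$.

For the second case, let $\bar Q$ be $B+I/t$ with every off-diagonal entry replaced by minus its absolute value, and let $\bar G=\bar Q^{-1}$. The Neumann series about the diagonal shows that $|G|\le\bar G$ entrywise. Since $\bar Q\mathbf 1\ge\mathbf 1/t$, the rows and columns of $\bar G$ sum to at most $t$.

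Compare the vectors

$$u=|Gb_e|,\qquad \phi=r_e\Big(\frac{\bar G\delta_i}{\bar G_{ii}}+\frac{\bar G\delta_j}{\bar G_{jj}}\Big).$$

On $\{i,j\}$ we have $u\le r_e\le\phi$. Elsewhere $\bar Qu\le0$ by the triangle inequality, and $\bar Q\phi=0$. At a positive maximum of $u-\phi$, the entry of $\bar Q(u-\phi)$ would be positive. Hence $u\le\phi$ everywhere, and summing gives

$$\kappa\le r_e/G_{ii}+r_e/G_{jj}.$$

Since $g_e\ge18r_e$, the larger of $G_{ii}$ and $G_{jj}$ is at least $9r_e$. The triangle inequality for the norm defined by $G$ gives $|\sqrt{G_{ii}}-\sqrt{G_{jj}}|\le\sqrt{r_e}$, so the smaller is at least $4r_e$. Thus $\kappa\le1/9+1/4<1/2$. ∎

The next lemma is the reason that few synapses fail both tests.

**Lemma 7.** *For every $\theta>0$, $\ \sum_{e:\,g_e\le\theta}w_eq_e\le N\theta$.*

**Proof.** Fix a neuron $a$. Let $v=G\delta_a$, and let $\tilde v$ be $v$ clipped entrywise to $[-\theta,\theta]$. Then

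$$\theta\ge\tilde v_a=\tilde v^T(B+I/t)v\ge\sum_ew_e(b_e^T\tilde v)(b_e^Tv).$$

Every term is nonnegative, because clipping is odd and nondecreasing. If $g_e\le\theta$, then $|v_i|\le G_{ii}\le\theta$ and likewise $|v_j|\le\theta$. In that case the term equals $w_e(Gb_e)_a^2$. Now sum over $a$. ∎

**Proof of Theorem 3.** We first relate the measurements to $r_e$, $g_e$ and $q_e$. Equation (5) handles the first two.

For the third, consider an eigenmode of $B$ with eigenvalue $\lambda$. Its integral over a bout has variance $\int_0^tf(\tau)^2d\tau$, where $f(\tau)=(1-e^{-\lambda\tau})/\lambda$. Since $f$ is increasing and concave with $f(0)=0$, this variance lies between $tf(t)^2/3$ and $tf(t)^2$. Also $1\le(\lambda+1/t)f(t)\le2$. The modes are independent, so $q_e/3\le\mathbb E\hat q_e\le4q_e$.

There are at most $N^2$ statistics $\hat r_e$, $\hat q_e$ and $\langle x_i(t)^2\rangle$. Each is distributed as its mean times $\chi_m^2/m$. A Chernoff bound gives $\mathbb P(\chi_m^2/m\notin[1/2,2])\le2e^{-m/11}\le2N^{-4}$. So with probability at least $1-2N^{-2}$, every synapse satisfies

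$$r_e/4\le\hat r_e\le2r_e,\qquad g_e/4\le\hat g_e\le2g_e,\qquad q_e/6\le\hat q_e\le8q_e. \tag{14}$$

Assume (14). A settled synapse meets a hypothesis of Lemma 6, so $R_e\le2r_e\le8\hat r_e$. An unsettled synapse has $p_e=1$. The sampling bound, applied conditionally on the activity, proves the success claim.

The probabilities of the settled synapses sum to at most $16KN$. To count the others, put $\theta=t/\sqrt N$. By (14), an unsettled synapse has

$$r_e>g_e/1152\qquad\text{and}\qquad q_e>\theta^2/192 .$$

Those with $g_e>\theta$ have total weight at most $1152N/\theta$, because $\sum_ew_er_e\le N$. Those with $g_e\le\theta$ have total weight at most $192N/\theta$, by Lemma 7. Therefore

$$\sum_{e\text{ unsettled}}w_e\le1344\,N^{3/2}/t. \tag{15}$$

Dividing by $w$ and substituting $t=T/m$ bounds their number. The event that (14) fails adds at most 1 to the expected number of survivors. ∎

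### 4.4 Certifying resistance with Cauchy noise

Define

$$\ell_e(\tau)=\|e^{-\tau B}b_e\|_1,\qquad\bar\ell_e(\tau)=\frac1\tau\int_0^\tau\ell_e(u)\,du .$$

For small $u>0$, diagonal dominance makes $I-uB$ a contraction in the 1-norm. Taking products and a limit shows that $e^{-\tau B}$ is also a contraction. Hence $\ell_e$ is nonincreasing, and $\ell_e\le\bar\ell_e\le2$.

By (12),

$$R_e=\int_0^t\|e^{-\tau B/2}b_e\|_2^2\,d\tau+(e^{-tB}b_e)^TB^{-1}b_e\le2\int_0^t\ell_e^2\,d\tau+\ell_e(t)R_e .$$

We obtain the certificate

$$\ell_e(t)\le\tfrac12\quad\Longrightarrow\quad R_e\le4\int_0^t\ell_e^2\,d\tau. \tag{16}$$

Replacing the 2-norm by the 1-norm can overestimate an individual resistance. The total cost, however, is only logarithmic. This is a signed version of a standard entropy bound for random walks [4].

**Lemma 8.** $\ \sum_ew_e\int_0^\infty\ell_e^2\,d\tau\le3N\log(N+1)$.

**Proof.** Let $\Phi$ be the even function with $\Phi(0)=\Phi'(0)=0$ and $\Phi''(y)=1/(|y|+1/N)$. Then $\Phi\ge0$ and $\Phi(1)\le\log(N+1)$.

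Put $v^a=e^{-\tau B}\delta_a$ and $\mathcal E(\tau)=\sum_{a,i}\Phi(v_i^a)$. Since $\Phi'$ is odd and increasing, the mean value theorem gives

$$-\mathcal E'(\tau)=\sum_a\Phi'(v^a)^TBv^a\ge\sum_ew_e\sum_a\frac{(b_e^Tv^a)^2}{|v_i^a|+|v_j^a|+1/N}.$$

For each $e$, the denominators sum over $a$ to at most 3, because $e^{-\tau B}$ is a symmetric contraction in the 1-norm. Also $\sum_a|b_e^Tv^a|=\ell_e(\tau)$. By Cauchy–Schwarz, the inner sum is at least $\ell_e(\tau)^2/3$. Integrate over $\tau$, using $\mathcal E\ge0$ and $\mathcal E(0)=N\Phi(1)$. ∎

**Proof of Theorem 4.** We have

$$b_e^Tx(\tau)=\int_0^\tau(e^{-(\tau-u)B}b_e)^Td\xi(u).$$

The scales of independent Cauchy variables add, so this variable is Cauchy with scale $\tau\bar\ell_e(\tau)$. Thus $\hat\ell_e(\tau)=\bar\ell_e(\tau)Z_e(\tau)$, where each $Z_e(\tau)$ is distributed as the median $Z$ of $m$ independent absolute standard Cauchy variables.

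One such variable is below $1/2$ with probability less than $0.3$, so Hoeffding's inequality gives $\mathbb P(Z<1/2)\le e^{-0.08m}$. It exceeds $y$ with probability at most $2/(\pi y)$. For $y\ge3$ it follows that $\mathbb P(Z>y)\le2^m(2/(\pi y))^{m/2}\le(3/y)^4$. Consequently

$$\mathbb P(Z<1/2)\le N^{-4},\qquad\mathbb EZ^2\le18 .$$

Fix $e$, and give $(0,t]$ the measure $\bar\ell_e^2\,d\tau$. By Fubini's theorem and Markov's inequality, the set where $Z_e(\tau)<1/2$ carries more than half of this measure with probability at most $2N^{-4}$. So, except with probability $3N^{-4}$,

$$\int_0^t\hat\ell_e^2\,d\tau\ge\frac18\int_0^t\ell_e^2\,d\tau\qquad\text{and}\qquad\hat\ell_e(t)\ge\frac12\ell_e(t).$$

These inequalities hold for all synapses with probability at least $1-2N^{-2}$. When they do, (16) gives $R_e\le32\int_0^t\hat\ell_e^2\,d\tau$ for every settled synapse. The sampling bound proves the success claim.

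For the size, Hardy's inequality $\int_0^t\bar\ell_e^2\le4\int_0^t\ell_e^2$ gives

$$\mathbb E\int_0^t\hat\ell_e^2\,d\tau\le72\int_0^t\ell_e^2\,d\tau .$$

Markov's inequality and Cauchy–Schwarz give

$$\mathbb P\big(\hat\ell_e(t)>\tfrac14\big)\le288\,\bar\ell_e(t)^2\le\frac{288}t\int_0^t\ell_e^2\,d\tau .$$

Therefore

$$\mathbb E\sum_ep_e\le C\Big(K+\frac1{wt}\Big)\sum_ew_e\int_0^t\ell_e^2\,d\tau ,$$

and Lemma 8 completes the proof. ∎

## 5 Extensions

**Colored Gaussian noise.** Suppose the white noise at every neuron first passes through the same causal convolution filter, started from rest in each bout. The filter commutes with (1), so a synapse could produce the resulting traces by filtering the white-noise traces itself. Theorem 2 therefore holds for these inputs as well.

**Bursts with finite variance.** Delete from the Cauchy processes all jumps of magnitude greater than $A=TN^3$. Such jumps arrive at rate $2/(\pi A)$ per neuron, so the input changes with probability at most $N^{-2}$. Theorem 4 then holds with failure probability $5N^{-2}$. The truncated input has mean zero, independent increments and finite variance. After rescaling, it produces exactly the same activity covariances as Gaussian noise, at all pairs of times. The gap between Theorems 2 and 4 thus comes from higher-order statistics.

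**Noise-prune with a larger constant.** Equations (12) and (13) give $R_e-r_e\le Nr_eR_e/t$. Since $w_eR_e\le1$, we have $R_e\le(1+N/(wt))\,r_e$ when all $w_e\ge w$. By (5) and the sampling bound, noise-prune with the exact covariance at time $T$ can therefore succeed with $O(\epsilon^{-2}\log N\,(N+N^2/(wT)))$ synapses. For fixed $\epsilon$ and $wT\le N$, Proposition 1 is tight within a factor $O(\log N)$.

## 6 Discussion

The network model, the use of noise as a probe and the strengthen-or-prune step come from Moore and Chaudhuri [1], who built on effective-resistance sampling [2]. Senthil and Chaudhuri [5] have since tested and refined noise-prune on task-trained networks. The guarantee underlying both studies concerns the equilibrium covariance. To our knowledge, the trade-off between listening time and sparsity has not been determined before.

The closest lower bounds concern algorithms that query a graph. Levi, Ron and Rubinfeld [6] showed that deciding locally whether to keep an edge in a sparse connected subgraph takes $\Omega(\sqrt N)$ queries. Our strategy of making a bridge resemble an ordinary edge follows theirs. Cai, Chen and Peng [7] proved linear query lower bounds for estimating the resistance of an edge. Those arguments rely on the algorithm seeing only part of the graph. Here each trace depends on a whole connected component at every positive time, and the obstacle is statistical.

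With unrestricted messages between neighbors, spectral sparsifiers can be built in polylogarithmically many rounds [8]. Theorem 2 therefore measures the cost of passive listening to Gaussian noise. Rule (4) avoids that cost by combining two known tools: Indyk's use of Cauchy variables and medians to estimate 1-norms [9], and the entropy method for comparing random walks from neighboring vertices [4].

The results have several limits. Theorem 2 is a worst-case statement about networks that start from rest. It does not apply to a network that has already equilibrated, or to rules that change weights while listening or pool information across many neurons. Our two rules use $O(\log N)$ returns to rest, and their proofs require symmetry, diagonal dominance and linearity. Linearity is an especially strong assumption for rule (4), because saturation would suppress the large bursts on which it relies. A factor of $\log N$ remains between Theorems 2 and 3, and we have not shown that Theorem 4 is optimal.

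The lower bound also has a direct reading in neural units. The core neurons in Section 4.2 have a time constant of order $1/(dw)$. For every degree $d$ allowed in the construction, a synapse must wait at least order $\sqrt N$ such time constants before Gaussian noise reveals whether it is a bridge. Inputs with the same covariance, delivered in heavy-tailed bursts, permit much faster pruning. If noise guides pruning in the brain, its amplitude distribution may matter as much as its correlations.

## Broader Impact

This work is a mathematical analysis of an idealized network model. It uses no data, and we know of no direct societal risk arising from it.
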